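# Worst-Case Packet Sizes of Box and Convex Quantizers for Nonlinear Systems under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits per packet are needed to stabilize a nonlinear plant over a channel under Denial-of-Service (DoS) attacks. The sufficient condition of Shi, Feng and Ishii grows with the product of the Lipschitz constant $F$ and the length of an attack burst, a term that is absent for linear plants. We show that quantizers with convex cells cannot avoid this term in the worst case. Let $G$ be the longest gap between successful transmissions. We consider state feedback stabilizable plants of dimension $n\ge3$ whose zero-input response is bounded until a first packet is sure to arrive, and we let $F\to\infty$ with the other bounds fixed. With box-shaped cells, the worst-case packet size is $(1+o(1))\,nFG/\ln2$. With general convex cells it is at least $(1-o(1))(n-\frac12)FG/\ln2$. The latter value is attained when the bursts are long and the zero-input vector field obeys a linear lower bound. The lower bounds hold for every controller. They are proved on plants that depend on $G$ and can escape in finite time.

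## 1 Introduction

This paper concerns the limits of resilient control over digital channels. We consider a nonlinear plant whose state is quantized and sent to the controller with period $\Delta$, while an attacker erases some of the packets. We use the DoS model of De Persis and Tesi (2015). Two of its parameters determine a guaranteed long-run fraction $\sigma$ of successful transmissions. The other two, $\kappa$ and $\eta$, determine how long a single burst can last.

For linear plants, the burst parameters do not affect the data rate condition. Feng et al. (2021) show that a mode with growth rate $c\ge0$ can be stabilized with any number of bits above $c\Delta/(\sigma\ln2)$, using a uniform quantizer in suitable coordinates. Output quantization is treated by Wakaiki et al. (2020).

For nonlinear plants without attacks, the zooming quantizers of Brockett and Liberzon (2000) were developed by Liberzon and Hespanha (2005) under input-to-state stability, and by De Persis and Isidori (2004) under stabilizability alone. Necessary rates are given by the entropy notions of Nair et al. (2004) and Colonius and Kawan (2009). These are long-run averages and do not account for bursts. Under DoS, Kato et al. (2022) obtain a local result in which the burst parameters affect the estimated region of attraction, but not the rate.

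The closest work is Shi, Feng and Ishii (2021), which stabilizes an $n$-dimensional plant from a prescribed set of initial states. When the Lipschitz constant $F$ is large and their other plant constants grow at most polynomially in $F$, their conditions are met by packets of

$$
B=\frac{nF\,(\kappa+\eta\Delta+\Delta)}{\sigma\ln 2}+O(\ln F) \tag{1}
$$

bits. The leading term is $1+\eta+\kappa/\Delta$ times the worst case of the linear condition. In their simulation, 2 bits suffice where the theory asks for 16, and they pose the reduction of the bound as future work. We know of no earlier lower bound that decides whether the burst term in (1) is needed.

In this paper, we answer that question for quantizers whose cells are boxes, as theirs are, and more generally convex sets. Let $G$ be the longest gap between successful transmissions. We take $n\ge3$, assume that the zero-input response is bounded up to time $G-\Delta$, and let $F\to\infty$. The worst case over plants is then as follows.

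- With box cells, the packet size is $(1+o(1))\,nFG/\ln2$, whatever the zooming rule and the controller. For $\eta\ge2$, its ratio to the leading term of (1) tends to one as $\kappa\to\infty$.
- With convex cells, at least $(1-o(1))(n-\frac12)FG/\ln2$ bits are needed. A new quantizer attains this value if the bursts are long and $|f(x,0)|\ge\nu|x|$ on the relevant region.

The saving of half a dimension comes from stretching the cells along the flow. The lower bounds do depend on the shape of the cells, as Remark 1 explains.

Section 2 formulates the problem, and Section 3 gives the upper bounds. Section 4 constructs the worst-case plants. Section 5 proves the lower bounds and the main theorem. A numerical example and conclusions follow in Sections 6 and 7.

## 2 Problem formulation

### 2.1 Notation

We write $|\cdot|$ for the infinity norm, in which all diameters and Lipschitz constants are measured. We let $\mathcal B(r)=[-r,r]^n$, and $\mathbf e_i$ is the $i$th unit vector. A *box* is a product of $n$ intervals. Cubes in a partition are taken half-open where needed to make them disjoint.

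### 2.2 Quantized feedback schemes

Consider the plant

$$
\dot x=f(x,u),\qquad x(0)\in\mathcal B(X)\subset\mathbb R^n,
$$

where $f$ is smooth and $f(0,0)=0$. Let $\phi_t$ denote its flow under $u=0$.

**Assumption 1.** There are smooth maps $k$ and $V$ with $k(0)=0$, and class $\mathcal K_\infty$ functions $\alpha_1,\alpha_2,\alpha$, such that for all $x$

$$
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad \nabla V(x)\cdot f(x,k(x))\le-\alpha(|x|).
$$

Transmissions are attempted at $0,\Delta,2\Delta,\dots$ and are acknowledged without delay. In a *$B$-bit scheme*, the encoder holds at each attempt at most $2^B$ disjoint cells that cover all states possible at that time. It sends the label of the cell containing the current state. The cells and the control input may depend in any way on the plant, the DoS parameters, the time, and the labels received so far with their arrival times. Inputs are measurable and locally bounded.

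We speak of a *box scheme* if all cells are boxes, and of a *convex scheme* if all cells are convex. The scheme of Shi et al. (2021) is a box scheme. A uniform quantizer in time-varying linear coordinates gives a convex scheme.

### 2.3 Time-constrained Denial-of-Service

An attack is a family of disjoint intervals $\{t_j\}\cup[t_j,t_j'[$ during which packets are lost. It is *admissible* if every window $[s,t]\subset[0,\infty[$ satisfies two conditions: it contains at most $\eta+(t-s)/\tau_D$ of the points $t_j$, and it is attacked for a total time of at most $\kappa+(t-s)/T$. Here $\eta,\kappa\ge0$ and $\tau_D,T>0$. We assume throughout that

$$
\sigma:=1-\frac1T-\frac{\Delta}{\tau_D}>0,
$$

and we put $\bar z_0=(\kappa+\eta\Delta)/\sigma$.

Let $z_0<z_1<\cdots$ be the successful transmission instants. Taking suprema over all admissible attacks, define

$$
G=\sup_{\ell\ge0}\,(z_{\ell+1}-z_\ell),\qquad H=G-\Delta,\qquad h=\sup_{\ell\ge1}\frac{z_\ell-H}{\ell}.
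$$

Part (a) of the next lemma is the usual packet count, as in Feng et al. (2021).

**Lemma 1.**

(a) Some admissible attack has $z_0=0$ and $z_1=G$. Every admissible attack has $z_\ell\le H+\ell h$ for all $\ell\ge0$. Moreover, $H\le\bar z_0$ and $\Delta\le h\le\bar z_0-H+\Delta/\sigma$.

(b) If $\eta\ge2$, then $H\ge(\kappa-4\Delta)/\sigma$. If also $\kappa\ge4(\eta+6)\Delta$, then $G\ge4h$.

*Proof.* (a) An interval of length $\tau$ contains at most $1+\tau/\Delta$ sampling instants. Hence at most $\eta+\kappa/\Delta+(1-\sigma)(i-1)$ of the first $i\ge1$ attempts fail. In particular, there are infinitely many successes. Taking $i=z_\ell/\Delta$, for which $i-\ell$ attempts fail, gives

$$
z_\ell\le\bar z_0+\Delta+(\ell-1)\Delta/\sigma,\qquad \ell\ge1. \tag{2}
$$

An attack stays admissible if we delete its part before $z_\ell$ and shift the rest left by $z_\ell$. Thus every gap occurs as $z_1$ in an attack with $z_0=0$. By (2), $G\le\bar z_0+\Delta$. The supremum is attained because gaps are multiples of $\Delta$, and this also gives $h\ge\Delta$.

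Shifting an attack right by $\Delta$ produces the gap $z_0+\Delta$, so $z_0\le H$. The remaining claims follow from (2) and the definition of $h$.

(b) We may assume that $t^\circ=(\kappa-4\Delta)/\sigma$ is positive. Since $\tau_D>\Delta$, the points $t_j=\Delta\lfloor j\tau_D/\Delta\rfloor$, $j\ge0$, are strictly increasing. Put $t'_j=t_{j+1}-\Delta+2^{-j-1}\Delta$, and attack the parts of the intervals $[t_j,t'_j[$ that lie in $[0,t^\circ[$. This blocks every attempt before $t^\circ$.

If $t_j\in[s,t]$, then $j\tau_D\in[s,t+\Delta[$. So a window contains at most $2+(t-s)/\tau_D$ starting points.

A window $[s,t]\subset[0,t^\circ]$ contains the pause $[t'_{j-1},t_j[$, of length $(1-2^{-j})\Delta$, whenever $j\tau_D\in[s+2\Delta,t]$. There are at least $(t-s)/\tau_D-3$ such indices. The attacked time is therefore at most

$$
\Big(1-\frac\Delta{\tau_D}\Big)(t-s)+4\Delta=\frac{t-s}T+\sigma(t-s)+4\Delta\le\frac{t-s}T+\kappa .
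$$

The attack is admissible, so $H\ge t^\circ$. Part (a) now gives $h\le(\eta+5)\Delta/\sigma$, and the last claim follows. ∎

### 2.4 Worst-case number of bits

A scheme is *stabilizing* if, for every $x(0)\in\mathcal B(X)$ and every admissible attack, the solution exists for all $t\ge0$ and tends to zero. Lyapunov stability is not part of this definition, so our lower bounds also apply to stronger notions.

**Assumption 2.** $\phi_t(\mathcal B(X))\subset\mathcal B(W)$ for $0\le t\le H$.

Put $l=\alpha_2(W+1)$ and fix a radius

$$
\Omega\ge\alpha_1^{-1}(l+1)+2. \tag{3}
$$

Note that $\Omega\ge W+3$.

**Assumption 3.** For each $u\in k(\mathcal B(\Omega))$, the map $f(\cdot,u)$ is $F$-Lipschitz on $\mathcal B(\Omega)$, where $F\ge2$.

These assumptions correspond to those of Shi et al. (2021), who use the estimate $\bar z_0$ in place of $H$ and a different formula for the radius. The next assumption is needed only in the upper bound for convex schemes.

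**Assumption 4.** $|f(x,0)|\ge\nu|x|$ on $\mathcal B(W)$, where $0<\nu\le1$.

We call $(X,V,\alpha_1,\alpha_2,\alpha,W,\Omega,\nu)$ the *data*. For given data, let $B_{\rm box}(F)$ be the least $B$ such that every $n$-dimensional plant satisfying Assumptions 1–4 has a stabilizing $B$-bit box scheme. Define $B_{\rm cvx}(F)$ in the same way with convex schemes.

## 3 Quantized state feedback with box and convex cells

In this section, $C$ denotes constants that depend only on $n$, $G$ and the data. Let $\Gamma$ be a Lipschitz constant of $V$ on $\mathcal B(\Omega)$, and put $\rho=\min\{1,1/(2\Gamma)\}$.

We first show that the standard zooming quantizer completes the task once the estimate is accurate enough.

**Lemma 2.** Let Assumptions 1 and 3 hold. Suppose that at time $\bar t$ the encoder and the decoder share a point $\bar x(\bar t)\in\mathcal B(W+1)$ and a number $D\ge\bar t$ such that

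$$
|x(\bar t)-\bar x(\bar t)|\le\rho\,\mathrm e^{-F(D-\bar t)}.
$$

Suppose also that the successful instants $s_0<s_1<\cdots$ after $\bar t$ satisfy $s_j\le D+j\theta$. Then $x(t)\to0$ can be achieved with $\lceil2\mathrm e^{F\theta}\rceil^n$ cubic cells in each later packet.

*Proof.* Start from $r(\bar t)=\rho\,\mathrm e^{-F(D-\bar t)}$. Between successes, use

$$
u=k(\bar x),\qquad \dot{\bar x}=f(\bar x,k(\bar x)),\qquad \dot r=Fr.
$$

At each success, divide every edge of $\bar x+\mathcal B(r)$ into $M=\lceil2\mathrm e^{F\theta}\rceil$ equal parts. Move $\bar x$ to the center of the cell containing $x$, and divide $r$ by $M$. Then

$$
r(s_j^-)=\rho\,\mathrm e^{F(s_j-D)}M^{-j}\le\rho2^{-j}.
$$

The jump of $\bar x$ at $s_j$ is thus at most $\rho2^{-j}$, and $V(\bar x)$ does not increase between jumps. By induction, $V(\bar x)\le l+2\Gamma\rho\le l+1$ and $|\bar x|\le\Omega-2$. As long as $|x-\bar x|\le2$, Assumption 3 applies, and Gronwall's inequality gives $|x-\bar x|\le r\le1$. Hence this bound holds for all time, and $x-\bar x\to0$.

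The upward jumps of $V(\bar x)$ are summable. So $V(\bar x(t))$ converges and $\int^\infty\alpha(|\bar x|)\,dt<\infty$. The limit must be zero. ∎

**Proposition 1.** Under Assumptions 1–3, there is a stabilizing box scheme with at most $C\mathrm e^{nFG}$ cells per packet.

*Proof.* Apply $u=0$ until $z_0\le H$. For the first packet, divide $\mathcal B(W)$ into $\lceil W\mathrm e^{FG}/\rho\rceil^n$ equal cubes. Then use Lemma 2 with $\bar t=z_0$, $D=z_0+G$ and $\theta=G$. ∎

An error along a trajectory of $\phi$ is only a time shift, and the shift does not grow. A cell can therefore be longer in that direction, until the trajectory curves out of it. The next lemma makes this precise.

**Lemma 3.** Let Assumptions 1–4 hold and put $\mu=\mathrm e^{-FG/2}$. The cube $\mathcal B(W)$ has a partition into at most $CF^{n+1}\mu^{-(2n-1)}$ convex cells with two properties.

(a) Each cell is a union of at most $2/\mu$ sets of diameter at most $\rho\mu^2$.

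(b) If $x,x'$ lie in one cell and their zero-input trajectories stay in $\mathcal B(W)$ on $[0,\tau]$, then

$$
|\phi_\tau(x)-\phi_\tau(x')|\le\tfrac\rho2\big(\mu^2\mathrm e^{F\tau}+\mu\big).
$$

*Proof.* Put $w=\rho\mu^2/4$ and $J=\lceil4\Omega F/(\nu\rho\mu)\rceil$. Remove from $\mathcal B(W)$ the shells between radii $r$ and $2r$, for $r=W/2,W/4,\dots$, until the central cube has side at most $w$. This takes at most $CF$ shells. The central cube is one cell, and it has both properties by Gronwall's inequality.

Cut each shell into at most $(4J)^n$ cubes of side $s=r/J$. Note that $s\le\rho\mu/4=w/\mu$. For such a cube with center $c$, let $v=f(c,0)$, so that $|v|\ge\nu r$. Choose $i$ with $|v_i|=|v|$, and put

$$
\Pi(x)=x-(x_i/v_i)\,v .
$$

The $i$th component of $\Pi$ is zero, and each other component varies by at most $2s$ on the cube. Divide the ranges of these components into intervals of length at most $w$. This cuts the cube into at most $(3/\mu)^{n-1}$ convex cells, which gives the stated total. Slicing a cell along $x_i$ with mesh $w$ yields at most $2/\mu$ sets of diameter at most $2w$. This proves (a).

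For (b), order the two points so that $t=(x'_i-x_i)/v_i\ge0$. Then

$$
|x'-x-tv|\le w,\qquad t|v|\le s,\qquad F\Omega t\le\frac{F\Omega}{\nu J}\le\frac{\rho\mu}4 .
$$

The zero-input speed in $\mathcal B(\Omega)$ is at most $F\Omega$. Hence the trajectory of $x$ stays in $\mathcal B(W+1)$ up to time $\tau+t$, and

$$
|\phi_{\tau+t}(x)-\phi_\tau(x)|\le\rho\mu/4. \tag{4}
$$

On $[0,t]$, the function $y(t')=\phi_{t'}(x)-x-t'v$ satisfies $|\dot y|\le F|\phi_{t'}(x)-c|\le F(|y|+2s)$. Since $Ft\le\mu/4$, we get

$$
|y(t)|\le2s(\mathrm e^{Ft}-1)\le4sFt\le s\mu\le w.
$$

Thus $|x'-\phi_t(x)|\le2w$, and Gronwall's inequality gives $|\phi_\tau(x')-\phi_{\tau+t}(x)|\le2w\,\mathrm e^{F\tau}$. Adding (4) proves (b). ∎

**Proposition 2.** Let $n\ge2$ and $G\ge4h$. Under Assumptions 1–4, there is a stabilizing convex scheme with at most $CF^{n+1}\mathrm e^{(n-1/2)FG}$ cells per packet.

*Proof.* Apply $u=0$ until $\min\{z_1,H\}$, and use the partition of Lemma 3 for the first packet. Let $\mathcal S$ be the intersection of the reported cell with $\phi_{z_0}(\mathcal B(X))$. Both sides know this set.

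*Case a)* $z_1>H$. At time $H$, take as $\bar x(H)$ an agreed point of $\phi_{H-z_0}(\mathcal S)$. Put $D=\min\{z_0+G,H+h\}$, so that $D>H$. Lemma 3(b) and $h\le G/2$ give

$$
|x(H)-\bar x(H)|\le\tfrac\rho2\big(\mathrm e^{-F(z_0+G-H)}+\mathrm e^{-FG/2}\big)\le\rho\,\mathrm e^{-F(D-H)}.
$$

We have $z_1\le D$, and $z_{j+1}\le H+(j+1)h\le D+2jh$ for $j\ge1$. So Lemma 2 applies with $\bar t=H$ and $\theta=2h$.

*Case b)* $z_1\le H$. By Lemma 3(a), the set $\phi_{z_1-z_0}(\mathcal S)$ is a union of at most $2/\mu$ sets of diameter at most $\rho\,\mathrm e^{F(z_1-H)}$. Put $D=H+2h$. For the second packet, take a grid of mesh $\rho\,\mathrm e^{-F(D-z_1)}$ and use as cells the grid cubes that meet this set. There are at most $(2/\mu)(\mathrm e^{2Fh}+2)^n$ of them. Let $\bar x(z_1)$ be the center of the reported cube. Since $z_{j+2}\le D+jh$, Lemma 2 applies with $\bar t=z_1$ and $\theta=h$.

In both cases, every packet after the first needs at most $C\mathrm e^{FG/2+2nFh}$ cells. This is at most $C\mathrm e^{(n-1/2)FG}$, because $G\ge4h$ and $n\ge2$. ∎

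**Remark 1.** A lower bound of order $FG$ must restrict the cells. If arbitrary cells are allowed, one can hold $u=0$ until time $H$ and let the packets locate the future state $x(H)$ in nested cubes. With $C\mathrm e^{nFh}$ cells per packet, $j$ packets give accuracy $\rho\,\mathrm e^{-jFh}$. Lemma 2 then applies with $\bar t=H$, $D=H+jh$ and $\theta=h$. Encoding a future orbit is a known device; see Kawan and Yüksel (2016). The cells here are preimages of cubes under the flow, and they need not be convex.

## 4 A family of worst-case plants

The plants constructed here have a clock coordinate that the input cannot influence. During the blackout, the dynamics extract one very fine digit of the initial state. Just before time $G$, the input becomes effective, and no single input can serve both values of that digit.

The extraction uses a horseshoe that shifts digits, as in Smale (1967) and Moore (1990). For a sharp constant, it must read digits at nearly the highest rate that the Lipschitz constant allows. We achieve this by making its folding time independent of the number of branches.

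**Lemma 4.** Let $p\ge2$ be an integer and $P=\ln(2p)+9$. There is a smooth planar vector field $v(\tau,y)$ with the following properties.

(a) It is bounded with bounded first derivatives, and it is $1$-Lipschitz in $y$. It is $P$-periodic in $\tau$ and vanishes for $\tau$ near the multiples of $P$.

(b) Let $y_1(0)=\sum_{i=0}^m j_i(2p)^{-i}$ with $j_i\in\{0,\dots,p-1\}$, and let $y_2(0)\in[0,\frac12]$. Then the solution of $dy/d\tau=v(\tau,y)$ stays in $[0,p]^2$ on $[0,mP]$, and $y_1(mP)=j_m$.

*Proof.* Choose a smooth bounded function $S$ with $|S'|\le3$ and $S=j$ on $[j,j+\frac12]$ for $j=0,\dots,p-1$. Choose a smooth bounded function $I$ with $|I'|\le1$ and $I(s)=s$ on $[0,p]$.

Take smooth nonnegative functions $\lambda_1,\lambda_2,\lambda_3$ supported in $]0,4[$, $]4,8[$ and $]8,P[$. Let them be bounded by $\frac13,\frac13,1$ and have integrals $1,1,\ln(2p)$, respectively. Extend them periodically and set

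$$
v=\lambda_1(\tau)\big(0,S(y_1)\big)+\lambda_2(\tau)\big(-S(y_2),0\big)+\lambda_3(\tau)\big(I(y_1),-I(y_2)\big).
$$

The supports are disjoint, so (a) holds. For $s,s'\in[0,\frac12]$, the three phases of one period act as

$$
(j+s,\,s')\mapsto(j+s,\,j+s')\mapsto(s,\,j+s')\mapsto\Big(2ps,\,\frac{j+s'}{2p}\Big).
$$

The motion stays in $[0,p]^2$, and the final second coordinate is again in $[0,\frac12]$. Since $\sum_{i\ge1}j_i(2p)^{-i}<\frac12$, each period deletes the leading digit of $y_1$. Induction gives (b). ∎

We now fix $n\ge3$ and $X=2$, and build the plant in three steps.

*Step 1: a stable drift that contains a clock.* Let $\beta(x_1,x_3)\in[0,1]$ be smooth, equal to one on $[1,G+3]\times[\frac12,\frac32]$, and zero outside $[\frac12,G+4]\times[\frac14,2]$. Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $\psi=0$ on $[-1,1]$, and $\psi(s)\ge s-2$ for $s\ge0$. With $K=4(G+5)$, define

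$$
g_0(x)=-(1-\beta)\,x+\beta\Big(\mathbf e_1-\sum_{i\ne1,3}\psi(x_i)\,\mathbf e_i\Big),
$$

$$
V(x)=\tfrac12\big[(x_1-Kx_3)^2+x_2^2+\dots+x_n^2\big].
$$

On the support of $\beta$, the coordinates $x_1,x_3$ are bounded and $x_1-Kx_3\le-1$. Hence there is $c_0>0$ with

$$
\nabla V\cdot g_0\le-2(1-\beta)V-\beta\Big(1+\sum_{i\ne1,3}x_i\psi(x_i)\Big)\le-2c_0|x|^2. \tag{5}
$$

Take quadratic bounds $\alpha_1,\alpha_2$ for $V$, and put $W=\alpha_1^{-1}(\alpha_2(2))$. Take any $\Omega$ satisfying (3), so that $\Omega\ge5$, and put $L=\Omega+1$.

*Step 2: three stages along the clock.* Fix an integer $p\ge2$ and $0<\varepsilon<\Delta/5$. For large $F$, put

$$
t_*=G-3\varepsilon,\qquad d=F^{-2},\qquad N=F-F^{2/3},
$$

$$
m=\big\lfloor N(G-5\varepsilon)/P\big\rfloor,\qquad q=(2p)^{-m}.
$$

Note that $t_*>H$. From now on, constants in $O(\cdot)$ and the meaning of "large $F$" may depend on $n,G,\Omega,p$ and $\varepsilon$.

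The first stage makes the digit depend on every coordinate. Let $\chi$ be smooth, equal to one on $[1,2]$, and zero outside $[\frac12,2+\varepsilon]$. Put $o_3=1$ and $o_i=0$ for $i\ge4$. Define

$$
\omega(x)=d\,\chi(x_1)\Big[x_1^2-q\sum_{i=3}^n\sin^2\frac{\pi(x_i-o_i)}{dq}\Big],\qquad g_1(x)=-\frac{\partial\omega}{\partial x_1}(x)\,\mathbf e_2 .
$$

The second stage extracts the digit. When $0\le N(x_1-2-\varepsilon)\le mP$, let the second and third components of $g_2(x)$ be

$$
Nd\;v\Big(N(x_1-2-\varepsilon),\ \Big(\frac{x_2}d,\frac{x_3-1}d\Big)\Big).
$$

The other components are zero, and $g_2=0$ for all other $x_1$. By Lemma 4(a), $g_2$ is smooth. It vanishes for $x_1\ge2+t_*-\varepsilon$.

The third stage is the only one in which the input acts. Let $a(x_1)\in[0,1]$ be smooth, zero for $x_1\le2+t_*$, and one for $x_1\ge2+t_*+\varepsilon$. For scalar $u$, put

$$
g_3(x,u)=\sqrt F\,a(x_1)\,(x_2+2L\tanh u)\,\mathbf e_2 .
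$$

*Step 3: finite escape.* Consider, on the slab $|\xi_2|<L$, the system

$$
\dot\xi=g_0(\xi)+g_1(\xi)+g_2(\xi)+g_3(\xi,u). \tag{6}
$$

Let $\zeta:\mathbb R\to\,]-L,L[$ be an odd diffeomorphism with $0<\zeta'\le1$ and $\zeta(s)=s$ for $|s|\le\Omega$. The plant $\Sigma_F$ is system (6) written in the coordinates $x\in\mathbb R^n$ given by

$$
\xi=(x_1,\zeta(x_2),x_3,\dots,x_n).
$$

Thus $x=\xi$ on $\mathcal B(\Omega)$, and $x$ escapes to infinity when $|\xi_2|$ reaches $L$.

**Lemma 5.** There are $\alpha$ and $\nu$, independent of $p$, $\varepsilon$ and $F$, such that $\Sigma_F$ satisfies Assumptions 1–4 for large $F$. Assumption 2 holds even with $t_*$ in place of $H$.

*Proof.* The feedback $k(x)=-\operatorname{artanh}(\zeta(x_2)/(2L))$ is smooth and cancels $g_3$. The field $g_1+g_2$ is uniformly $O(1/F)$ and vanishes for $\xi_1\le\frac12$. By (5), the closed loop therefore satisfies $\frac{d}{dt}V(\xi)\le-c_0|\xi|^2$ for large $F$.

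If $|x_2|>\Omega$, then $\dot\xi_2$ has the sign of $-x_2$ and modulus at least one. Hence

$$
\frac d{dt}\big[V(x)-V(\xi)\big]=\Big(\frac{x_2}{\zeta'(x_2)}-\xi_2\Big)\dot\xi_2\le-|x-\xi|.
$$

For $|x_2|\le\Omega$, both sides are zero. One of $|\xi|$ and $|x-\xi|$ is at least $|x|/2$, so Assumption 1 holds with $\alpha(s)=\min\{c_0s^2/4,\,s/2\}$.

We have $\dot x_1\le1$ whenever $x_1\ge0$. So solutions from $\mathcal B(2)$ satisfy $x_1(t)\le2+t$, and $g_3$ vanishes along them up to time $t_*$. Until then they coincide with closed-loop solutions, and $V$ does not increase. This gives Assumption 2 up to $t_*$.

On $\mathcal B(\Omega)$, the Lipschitz constants of $g_0$ and $g_1$ are $O(1)$. That of $g_2$ is at most $N+O(N^2d)=N+O(1)$. That of $g_3$ is $O(\sqrt F)$, uniformly in $u$. The sum is at most $F$ for large $F$, which gives Assumption 3.

Finally, let $x\in\mathcal B(W)$. If $x_1\le2$, then $g_3=0$ and $\nabla V\cdot f(x,0)\le-c_0|x|^2$. As $\nabla V$ is linear, $|f(x,0)|$ is at least a fixed multiple of $|x|$.

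If $x_1\ge2$, the first and third components of $f(x,0)$ are within $O(1/F)$ of

$$
\big(\beta-(1-\beta)x_1,\ -(1-\beta)x_3\big).
$$

The first entry is nonzero when $\beta\in\{0,1\}$, and the second is nonzero when $0<\beta<1$. By compactness, the pair is bounded away from zero. This gives Assumption 4. ∎

## 5 Necessary number of bits under DoS

We first identify pairs of initial states that must receive different labels. Let

$$
\mathcal A=[2-d^2,2]\times[-1,1]\times\prod_{i=3}^n[o_i,o_i+d/2]\subset\mathcal B(2),
$$

and put $Y(x)=(x_2+\omega(x))/d$. On $\mathcal A$, this function is

$$
Y(x)=\frac{x_2}d+x_1^2-q\sum_{i=3}^n\sin^2\frac{\pi(x_i-o_i)}{dq}. \tag{7}
$$

Let $\mathcal Y$ be the set of the $p^m$ numbers $\sum_{i=0}^m j_i(2p)^{-i}$ with $j_i\in\{0,\dots,p-1\}$ and $j_m=1$. We call $x,x'\in\mathcal A$ a *conflicting pair* if $Y(x)\in\mathcal Y$ and $Y(x')=Y(x)-q$. The two values then differ only in the last digit.

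**Lemma 6.** Let $F$ be large. If the same input is applied to $\Sigma_F$ from both states of a conflicting pair, then at least one solution escapes to infinity before time $G$.

*Proof.* Suppose that both solutions exist on $[0,G[$. We follow them through the three stages. The coordinate $x_3$ changes only in the second stage, where Lemma 4 keeps it in $[1,1+dp]$. Consequently $\beta=1$ and $\dot x_1=1$ throughout, and the coordinates $x_i$ with $i\ge4$ are constant.

In the first stage, $x_2=O(d)$, so $\psi(x_2)=0$ and $\dot x_2=-\partial\omega/\partial x_1$. Hence $Y$ is conserved. When the clock reaches $2+\varepsilon$, we have $\omega=0$ and $x_2=dY$.

In the second stage, $(x_2/d,(x_3-1)/d)$ follows the field of Lemma 4 for $m$ periods. It then rests until the clock reaches $2+t_*$. At time $t_*$, both clocks lie in $[2+t_*-d^2,\,2+t_*]$. Therefore

$$
\xi_2(t_*)=d,\qquad \xi_2'(t_*)=0.
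$$

For $t\ge t_*$, the difference $E=\xi_2-\xi_2'$ satisfies

$$
\dot E=\sqrt Fa(x_1)E-\big(\psi(\xi_2)-\psi(\xi_2')\big)+\sqrt F\big(a(x_1)-a(x_1')\big)(\xi_2'+2L\tanh u).
$$

We have $|x_1-x_1'|\le d^2$, $|\xi_2'|<L$ and $0\le\psi'\le1$. So, uniformly in the input,

$$
\dot E=\gamma(t)E+O(\sqrt F d^2),\qquad \gamma(t)\ge\sqrt Fa(x_1(t))-1\ge-1 .
$$

Since $\sqrt Fd\to0$, variation of constants gives $E(t)\ge\frac d2\exp\int_{t_*}^t\gamma$ for large $F$.

On $[t_*+\varepsilon+d^2,\,G[$, an interval longer than $\varepsilon$, we have $a(x_1)=1$. Hence, for $t$ close to $G$ and large $F$,

$$
E(t)\ge\tfrac12F^{-2}\,\mathrm e^{\varepsilon\sqrt F-G}>2L.
$$

This contradicts $|\xi_2|,|\xi_2'|<L$. ∎

Next we show that conflicting pairs are too finely interleaved for large convex cells to avoid them. For $s>0$, define the test set

$$
\mathcal T(s)=\big\{x\in\mathcal A:\ x_1\in2+s\mathbb Z,\ \ x_i\in o_i+dq\,\mathbb Z\ \ (i\ge3),\ \ Y(x)\in\mathcal Y\big\}.
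$$

Each choice of $x_1,x_3,\dots,x_n$ and $Y$ determines $x_2=d(Y-x_1^2)$, which lies in $[-1,1]$ for large $F$. Hence

$$
\#\mathcal T(s)\ge\frac{d^2}s\,(2q)^{-(n-2)}\,p^m. \tag{8}
$$

**Lemma 7.** A convex set that contains two points of $\mathcal T(2\sqrt q)$ contains a conflicting pair. So does a box that contains two points of $\mathcal T(q)$.

*Proof.* Let $x,x'$ be the two points, with $Y(x)\ge Y(x')$. The intersection of the set with $\mathcal A$ is convex, and $Y$ is continuous. It thus suffices to find a point of this intersection where $Y\le Y(x)-q$.

*Case a)* $Y(x')<Y(x)$. Both values are multiples of $q$, so $x'$ is such a point.

*Case b)* $Y(x')=Y(x)$, and $x_i\ne x_i'$ for some $i\ge3$. The first two terms of (7) form a convex function. It equals $Y(x)$ at both ends of the segment from $x$ to $x'$, and is therefore at most $Y(x)$ on the segment. Somewhere on the segment, the $i$th squared sine equals one. There $Y\le Y(x)-q$.

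*Case c)* $Y(x')=Y(x)$, and $x_i=x_i'$ for all $i\ge3$. The first coordinates must then differ, and we may assume $x_1'<x_1$. For a convex set, the midpoint satisfies

$$
Y=Y(x)-\tfrac14(x_1-x_1')^2\le Y(x)-q.
$$

A box contains the point $(x_1',x_2,\dots,x_n)$, where

$$
Y=Y(x)-(x_1-x_1')(x_1+x_1')\le Y(x)-q. \qquad∎
$$

Case c) is the only place where the two kinds of cells differ, and it accounts for the half dimension. The square-root scale is familiar from the approximation of convex bodies by polytopes (Dudley, 1974). We can now state the main result.

**Theorem 1.** Let $n\ge3$, and fix $\Delta$ and DoS parameters with $\sigma>0$. For plants satisfying Assumptions 1–4, the following hold as $F\to\infty$.

(i) For every choice of data,

$$
B_{\rm box}(F)\le\frac{nFG}{\ln2}+O(1).
$$

If $G\ge4h$, then also

$$
B_{\rm cvx}(F)\le\frac{(n-\frac12)FG}{\ln2}+O(\ln F).
$$

(ii) For the data of Section 4,

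$$
B_{\rm box}(F)\ge(1-o(1))\frac{nFG}{\ln2},\qquad B_{\rm cvx}(F)\ge(1-o(1))\frac{(n-\frac12)FG}{\ln2}.
$$

Thus the coefficient $n$ is optimal for box schemes. The coefficient $n-\frac12$ is optimal for convex schemes whenever $G\ge4h$, and in particular when $\eta\ge2$ and $\kappa\ge4(\eta+6)\Delta$.

*Proof.* Part (i) follows from Propositions 1 and 2.

For (ii), fix $p$ and $\varepsilon$. By Lemma 5, the plant $\Sigma_F$ satisfies the assumptions for large $F$, with data that do not depend on $p$, $\varepsilon$ or $F$. Consider a stabilizing $B$-bit scheme for it, and apply the attack of Lemma 1(a) with $z_0=0$ and $z_1=G$.

All initial states in one cell of the first packet receive the same input on $[0,G[$. By Lemma 6, no such cell contains a conflicting pair. By Lemma 7, $2^B\ge\#\mathcal T(q)$ for a box scheme, and $2^B\ge\#\mathcal T(2\sqrt q)$ for a convex scheme. Using (8) and $1/q\ge p^m$, we obtain

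$$
2^{B_{\rm box}(F)}\ge2^{-n}F^{-4}p^{\,nm},\qquad 2^{B_{\rm cvx}(F)}\ge2^{-n}F^{-4}p^{\,(n-1/2)m}.
$$

Moreover,

$$
\lim_{F\to\infty}\frac{m\ln p}F=(G-5\varepsilon)\,\frac{\ln p}{\ln(2p)+9}.
$$

The right-hand side tends to $G$ as $p\to\infty$ and $\varepsilon\to0$, which proves (ii). The final claim uses Lemma 1(b). ∎

**Remark 2.** We compare Theorem 1 with (1). For $\eta\ge2$, Lemma 1(b) shows that the ratio of $nFG/\ln2$ to the leading term of (1) is at least

$$
\frac{\kappa-4\Delta}{\kappa+(\eta+1)\Delta}.
$$

This tends to one as $\kappa\to\infty$.

Shi et al. (2021) need a bounded zero-input response up to $\bar z_0$. If $\bar z_0<G$, we can take $\varepsilon$ so small that $t_*\ge\bar z_0$, and take $\Omega$ larger than their radius. Their theorem then applies as stated to $\Sigma_F$. Their constant $M$ is $O(\sqrt F)$, because

$$
f(x,k(\bar x))-f(x,k(x))=\sqrt F\,a(x_1)(x_2-\bar x_2)\,\mathbf e_2
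$$

on $\mathcal B(\Omega)$. So their conditions yield (1) for the very plants on which our lower bound holds. Section 6 gives such a case. If $\bar z_0\ge G$, the comparison concerns their hypothesis with the sharper time $H$ in place of $\bar z_0$.

**Remark 3.** For a linear plant with Lipschitz constant $F$, the condition of Feng et al. (2021) is met by a convex scheme with at most $nF\Delta/(\sigma\ln2)+n$ bits, for every $\kappa$ and $\eta$. Theorem 1 shows that this does not extend to nonlinear plants with $n\ge3$. The worst-case packet size is then governed by the longest gap $G$ instead of the average spacing $\Delta/\sigma$.

**Remark 4.** The lower bounds use only the first partition. They therefore remain true if all later packets carry the exact state. On the other hand, they are worst-case statements: $\Sigma_F$ is tailored to $G$, and its solutions can escape during the last sampling period before $G$. A particular plant may need far fewer bits.

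## 6 Numerical example

Let $n=3$ and $\Delta=0.1$, and take the DoS parameters

$$
\kappa=8.83,\qquad \eta=1,\qquad T=10,\qquad \tau_D=1000.
$$

Then $\sigma=0.8999$ and $\bar z_0\approx9.923$. The single interval $[0.1,\,9.905[$ is an admissible attack, since $0.9\times9.805<8.83$. It gives $z_0=0$ and $z_1=10$. By Lemma 1(a), $G=10$, $H=9.9$ and $h<0.135$. Hence both $\bar z_0<G$ and $G\ge4h$ hold.

The table lists the leading coefficient $B/F$ as $F\to\infty$.

| Setting | $B/F$ | Status |
|---|---|---|
| Condition (1) of Shi et al. (2021) | 43.43 | sufficient |
| Box cells | 43.28 | exact worst case |
| Convex cells, with Assumption 4 | 36.07 | exact worst case |
| Linear plants, Feng et al. (2021) | 0.48 | sufficient |

For these parameters, no box scheme can lower the worst-case leading term of (1) by more than $0.35\%$. General convex cells save a further one sixth and no more. Even then, the packets are about 75 times larger than those that suffice for linear plants.

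## 7 Conclusions

We have shown that, in dimension $n\ge3$, the burst term in the data rate condition of Shi, Feng and Ishii is necessary in the worst case for quantizers with convex cells. As the Lipschitz constant grows, the optimal coefficient of $FG/\ln2$ is $n$ for boxes. It is $n-\frac12$ for general convex cells, provided the bursts are long and Assumption 4 holds.

Several questions remain open. The construction needs a clock and a planar horseshoe, so it does not cover $n=2$. Without Assumption 4, we know only that the convex coefficient lies between $n-\frac12$ and $n$. It would also be useful to find the coefficients for fixed $F$ as $\kappa\to\infty$, and for plants that are input-to-state stable with respect to measurement errors.

## References

Brockett, R. W., and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45.

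Colonius, F., and Kawan, C. (2009). Invariance entropy for control systems. *SIAM Journal on Control and Optimization*, 48.

De Persis, C., and Isidori, A. (2004). Stabilizability by state feedback implies stabilizability by encoded state feedback. *Systems & Control Letters*, 53.

De Persis, C., and Tesi, P. (2015). Input-to-state stabilizing control under denial-of-service. *IEEE Transactions on Automatic Control*, 60.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

Feng, S., Cetinkaya, A., Ishii, H., Tesi, P., and De Persis, C. (2021). Networked control under DoS attacks: Tradeoffs between resilience and data rate. *IEEE Transactions on Automatic Control*, 66. See also arXiv:1809.04892.

Kato, R., Cetinkaya, A., and Ishii, H. (2022). Linearization-based quantized stabilization of nonlinear systems under DoS attacks. *IEEE Transactions on Automatic Control*, 67.

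Kawan, C., and Yüksel, S. (2016). Metric and topological entropy bounds for optimal coding of stochastic dynamical systems. arXiv:1612.00564.

Liberzon, D., and Hespanha, J. P. (2005). Stabilization of nonlinear systems with limited information feedback. *IEEE Transactions on Automatic Control*, 50.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64.

Nair, G. N., Evans, R. J., Mareels, I. M. Y., and Moran, W. (2004). Topological feedback entropy and nonlinear stabilization. *IEEE Transactions on Automatic Control*, 49.

Shi, M., Feng, S., and Ishii, H. (2021). Quantized state feedback stabilization of nonlinear systems under Denial-of-Service. arXiv:2104.04333.

Smale, S. (1967). Differentiable dynamical systems. *Bulletin of the American Mathematical Society*, 73.

Wakaiki, M., Cetinkaya, A., and Ishii, H. (2020). Stabilization of networked control systems under DoS attacks and output quantization. *IEEE Transactions on Automatic Control*, 65.
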